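\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Klift}{K_{\mathrm{lift}}}
\newcommand{\Ksto}{K_{\mathrm{sto}}}
\newcommand{\Kdet}{K_{\mathrm{det}}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Rescaling Invariances in PAC-Bayes Bounds:\\ How Much Can They Help a Trained Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
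\maketitle

\begin{abstract}
The KL term of a PAC-Bayes bound for a ReLU network can be reduced by rescaling neurons, and further by passing to a rescaling-invariant lift. For arbitrary weights the gain is unbounded. We determine its order for networks trained by gradient flow, when the prior and posterior are isotropic Gaussians of equal variance centered at the initial and trained weights. For a randomly initialized fully connected network with $L\ge3$ layers, the weight-space KL is at most $O(L)$ times one plus the lifted KL. The constant does not depend on the widths, data, loss, training time or variance, and the factor $L$ is necessary. The bound fails for worst-case initializations, where the gain can be of the order of the width. For deterministic rescaling we also bound the gain on every directed acyclic graph, with the optimal constant in terms of the length of a longest cycle.
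\end{abstract}

\section{Introduction}

PAC-Bayes bounds control the generalization gap of a posterior $Q$ on weights through its divergence $\KL(Q\|P)$ from a prior $P$ \citep{McAllester}. A ReLU network computes the same function after its hidden neurons are rescaled, but this divergence changes. Rouchouse, Gonon, Gribonval and Guedj \citep{RGGG} showed that it can be replaced by any term of the chain
\begin{equation}\label{eq:chain}
\underbrace{\KL(\psi_\sharp Q\|\psi_\sharp P)}_{\Klift}
\le
\underbrace{\inf_{\bm\lambda,\bm\lambda'}\KL(\diamond^{\bm\lambda}_\sharp Q\|\diamond^{\bm\lambda'}_\sharp P)}_{\Ksto}
\le
\underbrace{\inf_{\lambda}\KL(\diamond^{\lambda}_\sharp Q\|P)}_{\Kdet}
\le \KL(Q\|P).
\end{equation}
Here $\diamond^\lambda$ is a deterministic rescaling, $\diamond^{\bm\lambda}$ is a random and possibly weight-dependent one, and $\psi$ is the path+sign lift. They compute $\Kdet$ for zero-mean Gaussian priors and leave open how much the first two terms can add.

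We bound the possible gain in a standard setting \citep{DR,Jiang}, where the prior is centered at the initialization $w^0$ and the posterior at the trained weights $w$. As in \citep{Jiang}, we take
\begin{equation}\label{eq:pair}
P=\Nor(w^0,\sigma^2\mathbf I),\qquad Q=\Nor(w,\sigma^2\mathbf I),\qquad \KL(Q\|P)=\frac{\|w-w^0\|^2}{2\sigma^2}.
\end{equation}

\textbf{A motivating example.}
Take a chain of $L$ scalar weights, all initialized at $1$, and train it by gradient flow to output zero. The weights stay equal, so $w=(\alpha,\dots,\alpha)$ with $\alpha\to0$, and $\|w-w^0\|^2\to L$. The equivalent weights $(1,\dots,1,\alpha^L)$ are within distance $1$ of $w^0$. For small $\sigma$, rescaling thus divides the KL by about $L$, with only $L-1$ rescaling factors to choose. A wide network has many more, and a stochastic rescaling can choose them anew for each draw of the weights. One might expect a much larger gain there. We show that the gain remains $O(L)$, by answering three questions.

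\textbf{Q1 --- Geometry (Section~\ref{sec:geometry}).}
\emph{How close to the initialization can a trained network be rescaled?}
Gradient flow conserves one quadratic quantity per hidden neuron. These conservation laws alone imply that rescaling divides $\|w-w^0\|^2$ by at most $N^2/(N-1)$, where $N$ is the length of a longest cycle once inputs and outputs are merged. For a fully connected network with random initialization, the factor improves to $O(L)$.

\textbf{Q2 --- Lifting (Section~\ref{sec:lifting}).}
\emph{Can stochastic rescalings or the lift gain more?}
Not in order of magnitude. Our main result reverses the whole chain~\eqref{eq:chain}. For $L\ge3$ and hidden widths at least logarithmic in the number of hidden neurons, with high probability over a Gaussian initialization,
\begin{equation}\label{eq:intro}
\KL(Q\|P)\;\le\; C\,L\,(\Klift+1)
\end{equation}
simultaneously for all $\sigma>0$ and all $w$ reachable by gradient flow. The constant $C$ is absolute, and there is no additive term per neuron. A version for SGD has one extra term, the sum of the squared step lengths divided by $\sigma^2$.

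\textbf{Q3 --- Sharpness (Section~\ref{sec:sharp}).}
\emph{Are these factors attained?}
The gain can approach $L$, also from a Gaussian initialization. The constant $N^2/(N-1)$ is optimal for every $N$. For an adversarial initialization, the gain can be of the order of the width already when $L=3$.

\textbf{Earlier work.}
The gap between a weight-space KL and its quotient has been expressed as a conditional divergence along the fibers \citep{AA,Honavar}; see \citep{BO} for data symmetries. These identities show that the gap is nonnegative, whereas we bound it from above. The conservation laws are known \citep{DHL,Kunin,MGP}. Leroy, Nurisso and Vaccarino \citep{LNV} show that each nondegenerate rescaling orbit meets each of their level sets exactly once. The zero level set consists of the minimum-norm points of the orbits \citep{KN,LNV}, which answers Q1 with factor $1$ when $w^0=0$. That argument uses convexity in $\log\lambda$, which fails for general $w^0$. We instead use flow conservation across level sets of $\lambda$, an idea familiar from matrix balancing \citep{KKS}. We know of no earlier bound of the form~\eqref{eq:intro}, even with $\Kdet$ in place of $\Klift$.

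\textbf{Outline.}
Section~\ref{sec:background} sets up the problem, Sections~\ref{sec:geometry}--\ref{sec:sharp} state the results, and Section~\ref{sec:conclusion} lists what remains open. Full proofs are in the appendices.

\section{Background}\label{sec:background}

Throughout, $C$ denotes an absolute constant that may change from line to line. Squares and products of vectors are entrywise.

\subsection{Networks, rescalings and the lift}

A network is a directed acyclic graph (DAG) with hidden neurons $H$ and one weight for each edge $e\in E$. A bias is an edge from a constant input. The \emph{rooted graph} is the multigraph obtained by merging all input and output neurons into one vertex, the root.

A \emph{potential} is a vector $z\in\R^H$, extended by $0$ at the root. For $e=u\to v$ put $\nabla_ez=z_v-z_u$. The rescaling with factors $\lambda=\exp(z)$ is
\[
(\diamond^\lambda w)_e=\exp(\nabla_ez)\,w_e .
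\]
A \emph{circulation} is a vector $g\in\R^E$ with $\sum_eg_e\nabla_ez=0$ for all potentials $z$. Equivalently, at every hidden neuron, $g$ has the same sum on incoming and outgoing edges.

The path+sign lift is $\psi(w)=(\Phi(w),\sgn w)$, where $\Phi(w)$ lists the products of weights along all paths from an input to an output. On weights without zero entries, its fibers are the rescaling orbits (\citep{SG}; we recall the argument in Appendix~\ref{app:local}).

A \emph{layered fully connected network} (LFCN) of depth $L$ has layers $V_0,\dots,V_L$, with all edges between consecutive layers. Each layer has biases at all of its neurons or at none. We write $E_\ell$ for the edges entering $V_\ell$, including biases, and $d$ for the smallest hidden width.

\subsection{What training conserves}

\begin{definition}
The \emph{balance defect} of $w$ relative to $w^0$ is
\[
\Delta(w,w^0)=\min\bigl\{\|r\|_1:\ w^2-(w^0)^2-r\text{ is a circulation}\bigr\}.
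\]
\end{definition}

Let $F$ be a rescaling-invariant objective, such as an empirical risk. Differentiating $F(\diamond^\lambda w)=F(w)$ at $\lambda=\mathbf 1$ shows that $w\,\nabla F(w)$ is a circulation wherever $F$ is differentiable. Hence $\Delta(w,w^0)=0$ along gradient flow \citep{DHL}. For steps $w^{t+1}=w^t-\eta_t\nabla F_t(w^t)$, with arbitrary step sizes and minibatch objectives $F_t$, expanding the square gives
\begin{equation}\label{eq:sgd}
\Delta(w^T,w^0)\le\sum_{t<T}\|w^{t+1}-w^t\|^2 .
\end{equation}
Our bounds use nothing else about training.

\subsection{Spread initializations}

\begin{definition}
Let $0<\kappa\le1/2$. Weights $a$ on an LFCN are \emph{$\kappa$-spread} if
\[
\sum_{u\in S}a_{u\to v}^2\ \ge\ \kappa\sum_{u\in V_{\ell-1}}a_{u\to v}^2
\]
for all $2\le\ell\le L-1$, all $v\in V_\ell$, and all $S\subseteq V_{\ell-1}$ with $|S|\ge|V_{\ell-1}|/2$.
\end{definition}

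There is no condition on the biases or on the first and last layers. Weights of constant magnitude within each layer are $1/2$-spread.

\begin{lemma}[Gaussian initializations are spread]\label{lem:spread}
If each weight matrix has i.i.d.\ centered Gaussian entries, with any layer-dependent variance, then the weights are $1/128$-spread with probability at least $1-2|H|e^{-d/200}$.
\end{lemma}

\begin{proof}
Normalize a row to $n\ge d$ standard Gaussians. Each has magnitude at most $1/4$ with probability less than $1/5$. By Hoeffding's inequality, at most $n/4$ of them do, except with probability $e^{-n/200}$. Every half of the row then has squared norm at least $n/64$. The whole row has squared norm at most $2n$, except with probability $e^{-n(1-\log2)/2}$. Take a union bound over rows.
\end{proof}

\section{Geometry: the distance from the initialization to a trained orbit}\label{sec:geometry}

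We begin with a bound that requires nothing of the architecture or the initialization.

\begin{theorem}[Arbitrary DAGs]\label{thm:dag}
Let $N\ge2$, and suppose that every simple undirected cycle of the rooted graph has at most $N$ edges. If $\Delta(w,w^0)=0$, then
\[
\|w-w^0\|^2\ \le\ \frac{N^2}{N-1}\ \inf_\lambda\|\diamond^\lambda w-w^0\|^2 .
\]
\end{theorem}

With one hidden layer, $N=2$ and the factor is $4$. With two hidden layers, a cycle can zigzag between them, so $N$ grows with the width. A spread initialization removes this dependence.

\begin{theorem}[Spread initializations]\label{thm:layer}
Let $w^0$ be $\kappa$-spread on an LFCN. For every $w$ and every layer $\ell$,
\[
\sum_{e\in E_\ell}(w_e-w^0_e)^2\ \le\ \frac{1800}{\kappa}\Bigl(\inf_\lambda\|\diamond^\lambda w-w^0\|^2+\Delta(w,w^0)\Bigr).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:geometry}. The second says that no rescaling removes the cost of the most displaced layer, up to a constant factor.

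\textbf{Consequences for deterministic rescaling.}
Let $P=\Nor(w^0,\sigma^2\mathbf I)$, and let $Q$ be \emph{any} posterior with mean $w$ and $\KL(Q\|P)<\infty$. Write $Q_0,P_0$ for their translates with mean zero. Expanding the Gaussian log-density gives
\begin{equation}\label{eq:split}
\KL(\diamond^\lambda_\sharp Q\|P)=\frac{\|\diamond^\lambda w-w^0\|^2}{2\sigma^2}+\KL(\diamond^\lambda_\sharp Q_0\|P_0).
\end{equation}
Suppose $\Delta(w,w^0)=0$. Let $\Gamma=N^2/(N-1)$ in the setting of Theorem~\ref{thm:dag}, or $\Gamma=1800L/\kappa$ in that of Theorem~\ref{thm:layer}. Then
\begin{equation}\label{eq:det}
\Kdet\ \ge\ \frac1\Gamma\,\frac{\|w-w^0\|^2}{2\sigma^2}+\inf_\lambda\KL(\diamond^\lambda_\sharp Q_0\|P_0).
\end{equation}
Any gain beyond $\Gamma$ must therefore come from the last term, which compares the two noise distributions and does not involve $w$. For the pair~\eqref{eq:pair}, this term vanishes and $\KL(Q\|P)\le\Gamma\Kdet$.

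\section{Lifting: a lower bound on the lifted KL}\label{sec:lifting}

A lower bound on $\Kdet$ does not bound $\Klift$, because a stochastic rescaling can adapt to the weight noise. It has $|H|$ degrees of freedom with which to do so, and $|H|$ may far exceed $\KL(Q\|P)$. The next theorem shows that Theorem~\ref{thm:layer} nevertheless survives lifting.

\begin{theorem}[Reverse comparison chain]\label{thm:main}
Consider an LFCN with $L\ge3$ and $d\ge\log|H|$. Let $w^0$ be $\kappa$-spread, let $w$ and $\sigma>0$ be arbitrary, and let $P,Q$ be as in~\eqref{eq:pair}. Put $\varepsilon=1-\TV(\psi_\sharp Q,\psi_\sharp P)$. For every layer $\ell$,
\begin{equation}\label{eq:mainlayer}
\sum_{e\in E_\ell}\frac{(w_e-w_e^0)^2}{\sigma^2}\ \le\ \frac C\kappa\Bigl(\log\frac2\varepsilon+\frac{\Delta(w,w^0)}{\sigma^2}\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\KL(Q\|P)\ \le\ \frac{CL}{\kappa}\Bigl(\Klift+1+\frac{\Delta(w,w^0)}{\sigma^2}\Bigr).
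\end{equation}
In~\eqref{eq:main}, $\Klift$ can be replaced by $\Ksto$, or by the R\'enyi divergence between $\psi_\sharp Q$ and $\psi_\sharp P$ of any order at least $1/2$.
\end{theorem}

Together with Lemma~\ref{lem:spread}, this gives~\eqref{eq:intro}. Together with~\eqref{eq:sgd}, it covers SGD. If one layer carries a constant fraction of $\|w-w^0\|^2$, then~\eqref{eq:mainlayer} removes the factor $L$ as well.

\textbf{Idea of the proof.}
We couple draws from $P$ and $Q$ so that they lie in the same orbit with probability $\varepsilon$. The random rescaling between them is determined by row and column averages of log-weights, which concentrate. This confines it to a box of constant size on an event of probability $\varepsilon^2/4$. Averaging on that event gives a deterministic rescaling, to which we apply the argument of Theorem~\ref{thm:layer}. To avoid an error for each edge, we replace every weight by the geometric mean of its noisy magnitude. Appendix~\ref{app:lifting} gives the details.

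\textbf{Scope.}
The theorem concerns rescalings only. Its statement is false for lifts that also identify permutations of neurons. Indeed, if $w^0$ has entries $\pm1$ and $w$ is obtained by permuting hidden neurons, then $\Delta(w,w^0)=0$ and $P,Q$ induce the same law on functions.

\medskip\noindent
\textbf{Takeaway.}
In the setting of~\eqref{eq:intro}, consider a bound whose complexity term is $\sqrt{(K+\log(n/\delta))/n}$ for $n$ samples and confidence $1-\delta$. Using any term of~\eqref{eq:chain} for $K$ improves this term by a factor of at most $O(\sqrt L)$.

\section{Sharpness: what rescaling can achieve}\label{sec:sharp}

Call $\|w-w^0\|^2/\inf_\lambda\|\diamond^\lambda w-w^0\|^2$ the \emph{gain} of $(w,w^0)$. For the pair~\eqref{eq:pair} and fixed $\lambda$, the last term of~\eqref{eq:split} does not depend on $\sigma$. The gain is therefore a lower bound for
\[
\liminf_{\sigma\to0}\frac{\KL(Q\|P)}{\Kdet+1}\ \le\ \liminf_{\sigma\to0}\frac{\KL(Q\|P)}{\Klift+1}.
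\]

\begin{proposition}[Matching examples]\label{prop:sharp}
Fix $0<\tau<1$ and $L\ge2$. In parts 1--3, the network is an LFCN without biases whose layers all have width $d$.
\begin{enumerate}
\item (Depth.) For every $d$, there are a $1/2$-spread initialization and a least-squares regression problem on which gradient flow reaches gain at least $(1-\tau)L$.
\item (Gaussian initialization.) Let $w^0$ be standard Gaussian. With probability tending to one as $d\to\infty$, gradient flow on some rescaling-invariant objective, depending on $w^0$, reaches gain at least $(1-\tau)L$.
\item (Width.) For $L=3$ and $d\ge2$, there is a pair with $\Delta(w,w^0)=0$ and gain at least $(1-\tau)d$.
\item (Exact constant.) For every $N\ge2$, equality holds in Theorem~\ref{thm:dag} for some DAG and some $w\ne w^0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Parts 1 and 2 show that the dependence on $L$ in~\eqref{eq:main} is optimal. Part 3 shows that some condition on $w^0$ is necessary, and it matches Theorem~\ref{thm:dag} up to a constant factor.

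\section{Conclusion}\label{sec:conclusion}

For randomly initialized networks trained by gradient flow, the largest factor that rescaling invariance saves in the KL term~\eqref{eq:pair} is $\Theta(L)$. Deterministic rescaling already attains this order, and the exact lifted KL does not exceed it.

The constants in Theorems~\ref{thm:layer} and~\ref{thm:main} are large and not optimized. These theorems settle the dependence on depth and width, but they do not rule out a useful numerical gain on a given network. Theorem~\ref{thm:main} also requires equal variances and at least two hidden layers. Outside that setting, we have proved only the bound~\eqref{eq:det} on $\Kdet$. Its extension to the lifted KL is open.

\appendix

\section{Proofs of Theorems~\ref{thm:dag} and~\ref{thm:layer}}\label{app:geometry}

\subsection{Inequalities on one edge}

For real $a,b,x$, define
\[
c(a,b,x)=\Bigl(\frac{e^xb-a}{e^x+1}\Bigr)^2\le(e^xb-a)^2 .
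\]

\begin{lemma}\label{lem:edge}
Let $c=c(a,b,x)$, $g=b^2-a^2$ and $t=\tanh(x/2)$. Then
\begin{align}
gt&\le c,\label{eq:e1}\\
(b-a)^2+\theta gt&\le\tfrac{\theta^2}{\theta-1}\,c\qquad\text{for all }\theta>1,\label{eq:e2}\\
(b-a)^2&\le4c+|g|\min(|x|,2),\label{eq:e3}\\
a^2&\le10c+5|g|\qquad\text{if }|x|\ge1.\label{eq:e4}
\end{align}
\end{lemma}

\begin{proof}
Put $p=b-a$, $q=b+a$ and $y=p+tq$. Then $y^2=4c$ and $gt=p(y-p)$. Maximizing $p(y-p)$ and $p^2+\theta p(y-p)$ over $p$ gives~\eqref{eq:e1} and~\eqref{eq:e2}. Next,
\[
p^2+t^2q^2=4c-2gt .
\]
Since $2|t|\le\min(|x|,2)$, this gives~\eqref{eq:e3}. If $|x|\ge1$, then $t^2\ge1/5$, so $a^2\le(p^2+q^2)/2\le\frac52(p^2+t^2q^2)$. This gives~\eqref{eq:e4}.
\end{proof}

For $a,b\in\R^E$ and a potential $z$, we write $x_e=\nabla_ez$, define $c_e,g_e,t_e$ edge by edge, and set
\[
\cost(a,b,z)=\sum_ec_e\ \le\ \|\diamond^{\exp(z)}b-a\|^2 .
\]
We prove both theorems with this smaller cost, for $a=w^0$ and $b=w$.

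\subsection{Arbitrary DAGs}

Let $S_+=\sum_e\max(g_et_e,0)$ and $S_-=\sum_e\max(-g_et_e,0)$. Apply~\eqref{eq:e2} with $\theta=N$ where $g_et_e>0$, and with $\theta=N/(N-1)$ elsewhere. Both values give $\theta^2/(\theta-1)=N^2/(N-1)$, so
\[
\|b-a\|^2+NS_+-\frac N{N-1}S_-\le\frac{N^2}{N-1}\cost(a,b,z).
\]
It remains to prove $S_-\le(N-1)S_+$.

Since $\Delta(b,a)=0$, the vector $g$ is a circulation. By flow decomposition, it is a nonnegative combination of simple cycles, each of which traverses its edges $e$ in the direction given by $\sgn g_e$. The sums $S_\pm$ are additive over this decomposition, so it suffices to treat one cycle.

Along the cycle, the numbers $\xi_e=\sgn(g_e)x_e$ sum to zero. Hence at most $N-1$ of them are negative, and the magnitude of each is at most the sum of the positive ones. As $\tanh$ is increasing and subadditive on $[0,\infty)$,
\[
\sum_{\xi_e<0}\tanh(|\xi_e|/2)\le(N-1)\sum_{\xi_e>0}\tanh(\xi_e/2).
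\]
This proves Theorem~\ref{thm:dag}.\qed

\subsection{Spread initializations}

Theorem~\ref{thm:layer} follows from the next statement, which is also used in Appendix~\ref{app:lifting}.

\begin{proposition}\label{prop:layer}
Let $a$ be $\kappa$-spread, let $b\in\R^E$, and let $z$ be a potential. Put $M=\cost(a,b,z)+\Delta(b,a)$. Then $\sum_{e\in E_\ell}(b_e-a_e)^2\le1800M/\kappa$ for every $\ell$.
\end{proposition}

\begin{proof}
By the definition of $\Delta=\Delta(b,a)$,
\begin{equation}\label{eq:test}
\Bigl|\sum_eg_e\nabla_e\varphi\Bigr|\le\Delta\quad\text{for every potential $\varphi$ with }\max_e|\nabla_e\varphi|\le1 .
\end{equation}
For $J\subseteq\R$ and $e=u\to v$, let $\omega_e(J)$ be the length of the part of $J$ lying between $z_u$ and $z_v$.

\emph{Step 1: flow across a unit interval.}
Let $I$ be an interval of length one, and put $\varphi_v=\int_0^{z_v}\mathbf 1_I$. Then $\nabla_e\varphi=\sgn(x_e)\omega_e(I)$ and $\omega_e(I)\le\min(|x_e|,1)\le\frac52|t_e|$. By~\eqref{eq:e1}, each positive term $g_e\nabla_e\varphi$ is at most $\frac52c_e$. A sum of absolute values equals twice the sum of the positive terms minus the signed sum. So~\eqref{eq:test} gives
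\[
\sum_e|g_e|\,\omega_e(I)\le5\cost(a,b,z)+\Delta\le5M .
\]

\emph{Step 2: edges near the median or near zero.}
Fix $\ell$, and let $m$ be a median of $z$ on $V_{\ell-1}$. Put
\[
J=\{s:\dist(s,\{0,m\})\le4\},\qquad \omega_e=\omega_e(J).
\]
Sixteen unit intervals cover $J$, so
\begin{equation}\label{eq:cross}
\sum_e|g_e|\,\omega_e\le80M .
\end{equation}
If the value of $z$ at some endpoint of $e$ is within distance $2$ of $\{0,m\}$, then $\omega_e\ge\min(|x_e|,2)$. By~\eqref{eq:e3}, such edges contribute at most $84M$ to $\sum_e(b_e-a_e)^2$. They include all edges at the root, which settles $\ell=1$ and $\ell=L$.

Now let $2\le\ell\le L-1$. Let $B$ be the set of edges from $V_{\ell-1}$ to $V_\ell$, and define
\[
\chi(s)=\min\bigl\{1,\max\{0,\dist(s,\{0,m\})-1\}\bigr\}.
\]
Each remaining edge $e=u\to v$ of $E_\ell$ lies in $B$ and has $\chi(z_v)=1$. Since $0\le(b_e-a_e)^2\le4a_e^2+2g_e$, these edges contribute at most
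\begin{equation}\label{eq:two}
4\sum_{e=u\to v\in B}\chi(z_v)a_e^2+2\sum_{e=u\to v\in B}\chi(z_v)g_e .
\end{equation}

\emph{Step 3: the first sum.}
If $\chi(z_v)>0$, then $|z_v-m|>1$. For at least half of the neurons $u\in V_{\ell-1}$, the median $m$ lies between $z_u$ and $z_v$. The corresponding edges have $|x_e|\ge1$ and $\omega_e\ge1$. Since $a$ is spread, \eqref{eq:e4} gives
\[
\kappa\sum_{u\in V_{\ell-1}}a_{u\to v}^2\le\sum_{u\in V_{\ell-1}}\bigl(10c_{u\to v}+5|g_{u\to v}|\,\omega_{u\to v}\bigr).
\]
Summing over $v$ and using~\eqref{eq:cross}, the first sum in~\eqref{eq:two} is at most $410M/\kappa$.

\emph{Step 4: the second sum.}
Put $\varphi_v=\chi(z_v)$ on $V_\ell\cup\dots\cup V_{L-1}$, and $\varphi_v=0$ elsewhere. For $e=u\to v\in B$ we have $\nabla_e\varphi=\chi(z_v)$. On edges entering earlier layers, $\nabla_e\varphi=0$. On all other edges, $\nabla_e\varphi=\chi(z_v)-\chi(z_u)$, because $\chi(0)=0$. The function $\chi$ is $1$-Lipschitz and has zero derivative outside $J$, so $|\nabla_e\varphi|\le\omega_e$ for $e\notin B$. By~\eqref{eq:test} and~\eqref{eq:cross}, the second sum in~\eqref{eq:two} is at most $81M$.

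The total is at most $(84+162+1640/\kappa)M\le1800M/\kappa$, as $\kappa\le1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:lifting}

Dividing all weights by $\sigma$ multiplies each coordinate of $\Phi$ by a positive constant, so it leaves $\varepsilon$ unchanged. It divides $\Delta$ by $\sigma^2$. We may therefore assume $\sigma=1$.

\subsection{Geometric means of Gaussians}

Let $Z$ be a standard Gaussian. For real $a$, define
\[
\rho(a)=\exp\E\log|a+Z|,\qquad \eta_a(s)=\log\frac{|s|}{\rho(a)} .
\]
Thus $\eta_a$ has mean zero under $\Nor(a,1)$.

\begin{lemma}\label{lem:rho}
There is an absolute constant $C_0\ge1$ such that, for all $a$:
\begin{enumerate}
\item $(1+a^2)/4\le\rho(a)^2\le1+a^2$, and $\rho(a)^2$ is a function of $a^2$ with derivative in $[1/4,3]$;
\item $\E e^{|\eta_a(a+Z)|/2}\le C_0$, \ $\E\,\eta_a(a+Z)^2\le C_0/\rho(a)^2$, \ and \ $\bigl|\rho(a)-|a|\bigr|\le C_0$.
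\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=a^2$. The variable $(a+Z)^2$ is chi-squared with $1+2\Pi$ degrees of freedom, where $\Pi$ is Poisson with mean $\tau/2$. Also $\E\log\chi^2_{j+2}-\E\log\chi^2_j=2/j$. Differentiating the Poisson mixture gives
\[
\frac{d}{d\tau}\log\rho^2=\E\frac1{1+2\Pi}\in\Bigl[\frac1{1+\tau},\frac3{1+\tau}\Bigr].
\]
The lower bound is Jensen's inequality, and the upper bound follows from $\E(1+\Pi)^{-1}\le\min(1,2/\tau)$. Now $\rho(0)^2=e^{-\gamma}/2>1/4$, where $\gamma$ is Euler's constant, and $\rho^2\le1+\tau$ by Jensen's inequality. Part 1 follows.

Part 2 is immediate for $|a|\le1$, where the density of $a+Z$ is uniformly bounded with Gaussian tails. For $|a|\ge1$, put $\zeta=\log|1+Z/a|$. On $\{|Z|\le|a|/2\}$ we have $|\zeta|\le2|Z|/|a|$. The density of $1+Z/a$ at $s$ is at most $Ca^{-2}|s-1|^{-3}$, so
\[
\E\bigl[e^{|\zeta|/2};|Z|>|a|/2\bigr]\le\frac C{a^2}\int_{|s-1|>1/2}\frac{|s|^{1/2}+|s|^{-1/2}}{|s-1|^3}\,ds\le\frac C{a^2}.
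\]
Hence $\E e^{|\zeta|/2}\le C$ and $\E\zeta^2\le C/a^2$. The claims follow from $\eta_a(a+Z)=\zeta-\E\zeta$ and $\rho(a)=|a|e^{\E\zeta}$.
\end{proof}

\subsection{Averaging a random rescaling on one edge}

The next lemma has no additive error, which allows us to sum it over all edges.

\begin{lemma}\label{lem:average}
Let $X,Y,x$ be real random variables with $X=e^xY$, where $x$ takes values in a fixed interval of length $R'$. For real $a,b$, let
\[
k=\KL(\mathrm{law}(X)\|\Nor(a,1))+\KL(\mathrm{law}(Y)\|\Nor(b,1)).
\]
Then, with a constant $C'$ depending only on $R'$,
\begin{align}
c\bigl(\rho(a),\rho(b),\E x\bigr)&\le C'k,\label{eq:av1}\\
(b-a)^2&\le C\bigl((\rho(b)-\rho(a))^2+k\bigr).\label{eq:av2}
\end{align}
\end{lemma}

\begin{proof}
Assume $k<\infty$. The constant $C'$ may change from line to line. Abbreviate $c(s)=c(\rho(a),\rho(b),s)$, and put
\[
\xi=\eta_a(X)-\eta_b(Y)=x+\log\frac{\rho(b)}{\rho(a)} .
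\]
Then
\begin{equation}\label{eq:cxi}
\sqrt{c(x)}=\frac{|e^\xi-1|}{1/\rho(a)+e^\xi/\rho(b)}=|\xi|\,h(\xi),
\qquad h(s)=\frac{\int_0^1e^{us}\,du}{1/\rho(a)+e^s/\rho(b)},
\end{equation}
and the same formula relates $\E x$ to $\E\xi$. The function $\log h$ is $1$-Lipschitz, being a difference of two functions with derivatives in $[0,1]$.

\emph{Step 1: a bound by $1+k$.}
The Donsker--Varadhan inequality and $\E e^{Z^2/4}=\sqrt2$ give $\E(X-a)^2+\E(Y-b)^2\le C(1+k)$. Since $|X|=e^x|Y|$, the number $(e^x\rho(b)-\rho(a))/(e^x+1)$ is a convex combination of $\rho(b)-|Y|$ and $|X|-\rho(a)$. With Lemma~\ref{lem:rho}, this gives $\E c(x)\le C(1+k)$. Since $|\xi-\E\xi|\le R'$, \eqref{eq:cxi} yields
\begin{equation}\label{eq:second}
c(\E x)\le h(\E\xi)^2\,\E\xi^2\le e^{2R'}\E c(x)\le C'(1+k).
\end{equation}
This proves~\eqref{eq:av1} when $k\ge1/8$.

\emph{Step 2: reduction for $k<1/8$.}
By Pinsker's inequality, each of $X,Y$ is within total variation $1/4$ of its reference Gaussian. By Lemma~\ref{lem:rho}, there is an absolute $C_1$ such that $|\eta_a|>C_1$ has probability at most $1/5$ under $\Nor(a,1)$, and likewise for $b$. So $|\xi|\le2C_1$ with positive probability, and hence $|\xi|\le2C_1+R'$ always.

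Put $\rho_*=\min(\rho(a),\rho(b))$. Since $\E\xi$ is bounded, $\rho_*/C'\le h(\E\xi)\le C'\rho_*$. Thus~\eqref{eq:second} gives $\E\xi^2\le C'/\rho_*^2$, and it remains to show that $|\E\xi|\le C'\sqrt k/\rho_*$.

\emph{Step 3: the mean of $\xi$.}
Let $f,f'$ be the densities of $X,Y$ relative to their reference Gaussians, and let $T=\{f(X)\le4,\ f'(Y)\le4\}$. The squared Hellinger distance $\int(\sqrt f-1)^2\,d\Nor(a,1)$ is at most the corresponding KL divergence, and $f\le4(\sqrt f-1)^2$ where $f>4$. The same holds for $f'$, so $\Prob(T^c)\le4k$. By Cauchy--Schwarz,
\[
|\E[\xi;T^c]|\le C'\sqrt k/\rho_* .
\]
Let $f_T$ be the density of the measure $\Prob(X\in\cdot\,,T)$ relative to $\Nor(a,1)$. Then $f_T\le\min(f,4)$. In $L^2(\Nor(a,1))$ we have $\|\sqrt f-\sqrt{f_T}\|^2\le\Prob(T^c)\le4k$, and so
\[
\|f_T-1\|\le3\|\sqrt{f_T}-1\|\le9\sqrt k .
\]
Since $\eta_a$ is centered, Lemma~\ref{lem:rho} gives
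\[
|\E[\eta_a(X);T]|=\Bigl|\int\eta_a\,(f_T-1)\,d\Nor(a,1)\Bigr|\le C\sqrt k/\rho(a).
\]
The same argument applies to $\eta_b(Y)$. This completes the proof of~\eqref{eq:av1}.

\emph{Step 4: signs.}
The variables $X$ and $Y$ have the same sign. Pinsker's inequality therefore gives $|\Prob(Z\le a)-\Prob(Z\le b)|\le\sqrt k$, which proves~\eqref{eq:av2} when $|a|+|b|\le1$.

If $|a|+|b|>1$, part 1 of Lemma~\ref{lem:rho} gives
\[
|\rho(b)-\rho(a)|\ge\frac{|b^2-a^2|}{4(2+|a|+|b|)}\ge\frac{\bigl||b|-|a|\bigr|}{12}.
\]
This suffices when $ab\ge0$. Otherwise $|b-a|=\bigl||b|-|a|\bigr|+2\mu$, where $\mu=\min(|a|,|b|)$. One of $X,Y$ then has the opposite sign to its reference mean with probability at least $1/2$. Under its reference law, this event has probability at most $\pi=\Prob(Z>\mu)$. Data processing gives
\[
k\ge-\tfrac12\log\bigl(4\pi(1-\pi)\bigr)\ge\mu^2/4 .
\]
Here we used $4\pi(1-\pi)=1-\Prob(|Z|\le\mu)^2\le e^{-\mu^2/2}$, which follows by comparing a square with its inscribed disk. This proves~\eqref{eq:av2}.
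\end{proof}

\subsection{Localizing the rescaling}\label{app:local}

From now on, $a=w^0$ and $b=w$. Since $P$ and $Q$ are equivalent measures, $\varepsilon>0$. Take a maximal coupling of $\psi_\sharp P$ and $\psi_\sharp Q$, and draw weights from their conditional laws given the lift. This produces $X\sim P$ and $Y\sim Q$ such that $S=\{\psi(X)=\psi(Y)\}$ has probability $\varepsilon$. We discard the null event that some weight vanishes.

On $S$, the signs agree, and the numbers $x_e=\log(X_e/Y_e)$ sum to zero along every path from an input to an output. Let $z_v$ be their sum along a path from an input to $v$. It does not depend on the path, because all such paths can be continued to an output in the same way. Thus $z$ is a random potential, and $X_e=\exp(\nabla_ez)Y_e$ on $S$.

\begin{lemma}\label{lem:local}
There are an absolute constant $R'$ and an event $A\subseteq S$ with $\Prob(A)\ge\varepsilon^2/4$, on which each $x_e$ lies in a deterministic interval of length $R'$.
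\end{lemma}

\begin{proof}
Put $y_e=\log(\rho(a_e)/\rho(b_e))$ and $n_e=|\eta_{a_e}(X_e)|+|\eta_{b_e}(Y_e)|$. On $S$, we have $|x_e-y_e|\le n_e$. Each of $X,Y$ has independent coordinates. Cauchy--Schwarz and Lemma~\ref{lem:rho} therefore give, for any coupling,
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\frac14\sum_{e\in E'}n_e\Bigr)\le C_0^{|E'|}\qquad\text{for all }E'\subseteq E .
\end{equation}

\emph{Step 1: averages determine the rescaling.}
For each ordered pair $(U,U')$ of adjacent hidden layers, form the array $(z_v-z_u)$ with rows $v\in U$ and columns $u\in U'$. If the neurons of $U$ are adjacent to the root, add a column for the root. Assign to each cell a fixed edge $e$ joining its two vertices. The entry of the cell is $\pm x_e$, with a deterministic sign. Call $\pm(x_e-y_e)$, with the same sign, the \emph{noise} of the cell. Since $L\ge3$, every $x_e$ equals an entry up to sign, except at output biases, where $x_e=0$.

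A \emph{group} is a row, a column, or a whole array. Each group has at least $d$ cells, and these are assigned distinct edges. Each edge is assigned to at most two cells, so it belongs to at most six groups. There are at most $4|H|+4(L-2)\le8|H|$ groups.

Let $R=24(10+\log C_0)$. For each group $G$, let $q_G$ be its average noise divided by $R$, rounded toward zero to an integer. The vector $q=(q_G)$ determines the average entry of every group up to an interval of length $2R$. In an array of the form $(z_v-z_u)$,
\[
\text{entry}=\text{row average}+\text{column average}-\text{overall average}.
\]
So $q$ determines each $x_e$ up to an interval of length $R'=6R$.

\emph{Step 2: some value of $q$ is likely.}
Fix an integer vector $j$. Put $p_j=\Prob(S\cap\{q=j\})$ and $s=\sum_G|G|\,|j_G|$. Let $E'$ be the set of edges in the groups with $j_G\ne0$, so that $|E'|\le s$. On $S\cap\{q=j\}$, each group satisfies $\sum_{e\in G}n_e\ge R|G||j_G|$. Hence $\sum_{e\in E'}n_e\ge Rs/6$. By~\eqref{eq:mgf} and Markov's inequality,
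\[
p_j\le C_0^se^{-Rs/24}=e^{-10s}\le\exp\Bigl(-10d\sum_G|j_G|\Bigr).
\]
Using $|H|\le e^d$, we obtain
\[
\sum_j\sqrt{p_j}\le(1+3e^{-5d})^{8|H|}\le\exp(24e^{-4d})\le2 .
\]
Therefore $\varepsilon=\sum_jp_j\le2\max_j\sqrt{p_j}$. Take $A=S\cap\{q=j\}$ for a maximizing $j$.
\end{proof}

\subsection{End of the proof}

Condition on the event $A$ of Lemma~\ref{lem:local}. The conditional laws of $X$ and $Y$ have densities at most $4/\varepsilon^2$ relative to $P$ and $Q$. Let $k_e$ be the quantity $k$ of Lemma~\ref{lem:average} for $(X_e,Y_e)$ given $A$. The KL divergence from a product measure is at least the sum of the marginal divergences, so
\begin{equation}\label{eq:budget}
\sum_ek_e\le4\log(2/\varepsilon).
\end{equation}
Let $\bar z=\E[z\mid A]$. This is a deterministic potential with $\nabla_e\bar z=\E[x_e\mid A]$.

By Lemma~\ref{lem:rho}, there are numbers $\beta_e\in[1/3,4]$ with $b_e^2-a_e^2=\beta_e(\rho(b_e)^2-\rho(a_e)^2)$. Define
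\[
\hat a_e=\sqrt{\beta_e}\,\rho(a_e),\qquad\hat b_e=\sqrt{\beta_e}\,\rho(b_e).
\]
These vectors have three properties.
\begin{itemize}
\item Since $\hat b^2-\hat a^2=b^2-a^2$, we have $\Delta(\hat b,\hat a)=\Delta(b,a)$.
\item Since $(1+a_e^2)/12\le\hat a_e^2\le4(1+a_e^2)$ and $\kappa\le1/2$, the vector $\hat a$ is $\kappa/48$-spread.
\item By~\eqref{eq:av1} and~\eqref{eq:budget}, $\cost(\hat a,\hat b,\bar z)\le C\log(2/\varepsilon)$.
\end{itemize}
Proposition~\ref{prop:layer} now gives
\[
\sum_{e\in E_\ell}(\rho(b_e)-\rho(a_e))^2\le3\sum_{e\in E_\ell}(\hat b_e-\hat a_e)^2\le\frac C\kappa\Bigl(\log\frac2\varepsilon+\Delta(b,a)\Bigr).
\]
Combining this with~\eqref{eq:av2} and~\eqref{eq:budget} proves~\eqref{eq:mainlayer}.

Finally, Le Cam's inequality \citep[Section~2.4]{Tsybakov} states that $1-\TV(\mu,\nu)\ge\frac12\bigl(\int\sqrt{d\mu\,d\nu}\bigr)^2$. In terms of the R\'enyi divergence of order $1/2$, it gives
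\[
\log(2/\varepsilon)\le D_{1/2}(\psi_\sharp Q\|\psi_\sharp P)+\log4 .
\]
R\'enyi divergences are nondecreasing in their order, and order $1$ is the KL divergence. Summing~\eqref{eq:mainlayer} over $\ell$ proves~\eqref{eq:main} and its R\'enyi versions. The version with $\Ksto$ follows from~\eqref{eq:chain}.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Depth.}
Set all initial weights to $1$. Use the loss $\frac12\|f_w(\mathbf 1)\|^2$, where $f_w$ is the network function. This is least squares on a single example with target zero. Every edge lies on $d^{L-1}$ paths. So gradient flow is $w=\alpha w^0$ with $\dot\alpha=-(d\alpha)^{2L-1}$, and $\alpha$ decreases to $0$.

Take $\lambda_v=\alpha^{-\ell}$ on each hidden layer $V_\ell$. The rescaled weights equal $1$ in the first $L-1$ layers and $\alpha^L$ in the last. The gain is at least $L(1-\alpha)^2/(1-\alpha^L)^2$, which tends to $L$.

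\paragraph{Gaussian initialization.}
Fix $\alpha\in(0,1)$ with $(1-\alpha)^2>1-\tau$. For $v\in H$, let $B_v$ be the sum of $(w_e^0)^2$ over incoming edges minus the sum over outgoing edges. Then $\E|B_v|\le2\sqrt d$.

If $B_v>0$, place mass $B_v$ on each edge of a path from an input to $v$. Otherwise, place mass $|B_v|$ on each edge of a path from $v$ to an output. Let $r\ge0$ be the sum of these vectors. Then $r-(w^0)^2$ is a circulation and $\E\|r\|_1\le2L^2d^{3/2}$. Define
\[
w_e=\sgn(w_e^0)\sqrt{\alpha^2(w_e^0)^2+(1-\alpha^2)r_e}.
\]
The vector $g=w^2-(w^0)^2$ is a circulation, and $\|w-\alpha w^0\|^2\le\|r\|_1=o(d^2)$ in probability. Each layer of $w^0$ has squared norm $(1+o(1))d^2$ in probability. The rescaling of the previous paragraph has factors that do not depend on $d$, so the ratio it achieves tends in probability to $L(1-\alpha)^2/(1-\alpha^L)^2>(1-\tau)L$.

The objective $F(u)=-\frac12\sum_eg_e\log|u_e|$ is smooth on the orthant of $w^0$. It is rescaling-invariant because $g$ is a circulation. Its gradient flow from $w^0$ satisfies $u(t)^2=(w^0)^2+tg$, and so reaches $w$ at time $1$.

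\paragraph{Width.}
Set the first and last weight matrices to zero in both $w^0$ and $w$. Let $\mathbf S$ be the cyclic shift matrix, and let $\alpha\in(0,1)$. Take the middle matrix to be $\mathbf I+\mathbf S$ in $w^0$, and $\sqrt{2-\alpha^2}\,\mathbf I+\alpha\mathbf S$ in $w$. Row and column norms agree, so $\Delta(w,w^0)=0$. Also $\|w-w^0\|^2\ge d(1-\alpha)^2$.

The nonzero weights form a cycle of length $2d$. Removing one edge of $\mathbf S$ leaves a path, so some rescaling makes the other $2d-1$ weights equal to $1$. The product of the $\mathbf S$-weights divided by the product of the $\mathbf I$-weights is invariant. The remaining weight therefore becomes $(\alpha/\sqrt{2-\alpha^2})^d\in(0,1)$, and the gain is at least $d(1-\alpha)^2$. Take $\alpha$ small.

\paragraph{Exact constant.}
Take a path from one input through hidden neurons $h_1,\dots,h_{N-1}$. Add a skip edge from a second input to $h_{N-1}$, and an edge from $h_{N-1}$ to the output. The longest cycle of the rooted graph has $N$ edges. Choose the weights as follows:
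\[
\begin{array}{c|ccc}
 &\text{each path edge}&\text{skip edge}&\text{output edge}\\\hline
w^0&1/(N-1)&1&0\\
w&-1&-1/(N-1)&0
\end{array}
\]
Then $\Delta(w,w^0)=0$ and $\|w-w^0\|^2=N^3/(N-1)^2$. With $\lambda_{h_i}=\alpha^i$ and $\alpha\to0$, the rescaled weights tend to zero. Their squared distance to $w^0$ tends to $\|w^0\|^2=N/(N-1)$. The gain is therefore at least $N^2/(N-1)$, and Theorem~\ref{thm:dag} gives equality.\qed

\end{document}
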